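# A Łojasiewicz Inequality for Aggregate Subgradients and the Convergence of Iterates in Definable Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An inequality of Kurdyka–Łojasiewicz type is proved for aggregate subgradients, that is, convex combinations of subgradients computed at different points. It holds for every locally Lipschitz function that is semialgebraic or, more generally, definable in an o-minimal structure.

The inequality is applied to the aggregate subgradient method for difference of convex (DC) problems with definable components and a bounded level set. If the reduction factors of the radius and the tolerance satisfy $\sigma_1<\sigma_2<1$, then the iterates have finite length and converge to a critical point. For every other admissible pair of factors, some run on a semialgebraic problem does not converge to a critical point.

Finite length is also proved for bounded runs of gradient sampling under the same condition. It holds as well for bounded runs of nonconvex bundle methods with bounded, uniformly positive definite metrics and averaged locality measures of exponent between one and two. Finally, on a definable problem the aggregate subgradient method makes $O(1/\tau+1/\delta)$ serious steps at radius $\tau$ and tolerance $\delta$, compared with the general bound $O(1/(\tau\delta))$.

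**Keywords:** Nonsmooth optimization, DC optimization, Aggregate subgradient, Bundle methods, Kurdyka–Łojasiewicz inequality

## 1 Introduction

We study the problem

$$\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & x\in\mathbb R^n,\end{cases}\tag{1}$$

in which $f$ is locally Lipschitz. The leading case is $f=f_1-f_2$ with finite convex functions $f_1$ and $f_2$.

Many descent methods for Problem (1) obtain their directions from *aggregate subgradients*. Examples are bundle methods [13, 15, 24, 29], Goldstein's method and its implementations [12, 17, 30], gradient sampling [6, 16], and the aggregate subgradient method of Bagirov, Taheri, Joki, Karmitsa and Mäkelä [4]. For nonconvex $f$, the standard convergence theorems concern limit points. They leave open whether the iterates converge.

For gradient, proximal and DC algorithms, this question is usually answered by the Kurdyka–Łojasiewicz (KL) inequality [1, 3, 5, 20, 22]. That inequality bounds from below the subgradients at the current point. It gives no such bound for aggregates. For $f(x)=|x|$, all subgradients away from zero have norm one, while their convex combinations can vanish. The KL inequality alone also does not make the subgradient method converge [26].

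The closest earlier results need additional structure. Noll [25] proves convergence of certain model-based descent methods under KL-type assumptions. Atenas et al. [2] treat bundle methods for weakly convex functions with an error bound. Goldstein-type methods are analysed near minimizers satisfying growth and regularity conditions in [10, 11, 18, 23]. The convergence results of [7, 21] cover general semialgebraic functions, but concern single subgradients with prescribed step sizes.

We prove a KL inequality for the aggregates themselves (Theorem 1). It needs only local Lipschitz continuity and definability, and it has three consequences.

1. For definable DC components and a bounded level set, the method of [4] converges to a single critical point if $\sigma_1<\sigma_2<1$. This parameter range is exact (Theorems 3 and 4).
2. Bounded runs of gradient sampling converge under the same parameter condition. So do bounded runs of nonconvex bundle methods, under conditions on their metrics and locality measures (Corollaries 1 and 2).
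3. Suppose that a descent method with radius $\tau$ and tolerance $\delta$ works in a ball of radius $R$ where subgradients are bounded by $L$. Then it makes $O(R/\tau+L/\delta)$ serious steps, uniformly over any definable family of objectives (Theorem 5).

To our knowledge, convergence of the iterates of these methods was not known for general semialgebraic objectives. The selection of a definable curve through the level sets is Kurdyka's idea [20], and the passage from an inequality to finite length follows [1, 3]. The new step is to differentiate the linearization errors along such a curve.

Section 2 contains the inequality. It is applied to the method of [4] in Section 3 and to other methods in Section 4. Serious steps are counted in Section 5, and Section 6 lists what remains open.

We write $S_1$ for the unit sphere, $\bar B(x;r)$ for a closed ball, and $\partial$ for the Clarke subdifferential. A point $x$ is *stationary* if $0\in\partial f(x)$. In the DC case it is *critical* if $\partial f_1(x)\cap\partial f_2(x)\neq\emptyset$. A sequence has *finite length* if $\sum_k\|x_{k+1}-x_k\|<\infty$. A function $\varphi:[0,\infty)\to[0,\infty)$ is *desingularizing* if it is continuous and concave, $\varphi(0)=0$, and it has a positive continuous derivative on $(0,\infty)$.

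*Definable* means definable in a fixed o-minimal expansion of the real field [27, 28]. The semialgebraic sets form one such structure. Another contains the exponential function, and hence all test functions of [4]. We use three known facts.

* **(F1) Choice** [27]. If $S\subset\mathbb R^p\times\mathbb R^q$ is definable, there is a definable map on the projection of $S$ to $\mathbb R^p$ whose graph lies in $S$.
* **(F2) Monotonicity** [27, 28]. The domain of a definable function of one variable splits into finitely many points and open intervals, and on each interval the function is $C^1$ and monotone. If the function depends definably on parameters, the number of pieces is bounded independently of them. A semialgebraic function either vanishes for small $t>0$ or is asymptotic to a nonzero multiple of a power of $t$.
* **(F3) Chain rule** [5], [9, Theorem 5.8]. If $g$ is locally Lipschitz and definable, then $\partial g$ has a definable graph. For every $C^1$ curve $y$ and almost every $t$, we have $\frac{d}{dt}g(y(t))=\langle\zeta,\dot y(t)\rangle$ for all $\zeta\in\partial g(y(t))$.

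If $h$ is bounded and definable on $(0,\eta)$, then

$$\lim_{t\downarrow0}t\,\dot h(t)=0.\tag{2}$$

Indeed, the limit exists in $[-\infty,\infty]$ by (F2), and any other value would make $h$ unbounded.

## 2 An inequality for aggregate subgradients

The method of [4] evaluates the two DC components at different points. To allow for this, let

$$f=g_1+\dots+g_m,$$

where each $g_j:\mathbb R^n\to\mathbb R$ is locally Lipschitz and definable. Fix a closed ball $K$, and let $L>0$ bound the norms of all subgradients of the $g_j$ on $K$.

A *bundle* consists of a centre $x\in K$, disjoint finite index sets $I_1,\dots,I_m$, and data

$$y_i\in K,\quad \zeta_i\in\partial g_j(y_i),\quad\lambda_i\ge0\quad(i\in I_j),\qquad \sum_{i\in I_j}\lambda_i=1\quad(j=1,\dots,m).$$

Its linearization errors are

$$\varepsilon_i=g_j(x)-g_j(y_i)-\langle\zeta_i,x-y_i\rangle,\qquad i\in I_j.$$

Its *aggregate subgradient*, *distance* and *error* are

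$$\xi=\sum_i\lambda_i\zeta_i,\qquad s=\sum_i\lambda_i\|y_i-x\|,\qquad e=\sum_i\lambda_i|\varepsilon_i|.$$

Let $A(x)$ be the set of triples $(\xi,s,e)$ given by bundles with centre $x$. Since $|\varepsilon_i|\le2L\|y_i-x\|$, we have

$$e\le2Ls.\tag{3}$$

Apply Carathéodory's theorem in $\mathbb R^{n+2}$ to each $I_j$. It shows that the same triple is obtained from at most $n+3$ of the given pairs $(y_i,\zeta_i)$ for each $j$. Repeating pairs with zero weight, we assume from now on that $|I_j|=n+3$. The bundles then form a compact definable subset of a Euclidean space.

**Proposition 1.** Let a bundle depend definably on a parameter $t$ in an interval. Then, for all but finitely many $t$,

$$\frac{d}{dt}f(x)=\langle\xi,\dot x\rangle+\sum_i\lambda_i\Big(\dot\varepsilon_i+\langle\dot\zeta_i,x-y_i\rangle\Big).\tag{4}$$

*Proof.* By (F2), all functions involved are $C^1$ outside a finite set. For $i\in I_j$, (F3) gives $\frac d{dt}g_j(y_i)=\langle\zeta_i,\dot y_i\rangle$ outside a definable set of measure zero, which must be finite. The terms containing $\dot y_i$ therefore cancel in the derivative of $\varepsilon_i$:

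$$\dot\varepsilon_i=\frac d{dt}g_j(x)-\langle\zeta_i,\dot x\rangle-\langle\dot\zeta_i,x-y_i\rangle .$$

Multiplying by $\lambda_i$ and summing over all $i$ gives (4). $\square$

**Theorem 1.** For every $c\in(0,1)$ there are a nonempty finite set $V\subset\mathbb R$ and a desingularizing function $\varphi$ with the following property. If $x\in K$, $(\xi,s,e)\in A(x)$ and $\rho=\operatorname{dist}(f(x),V)>0$, then

$$e\le c\rho\quad\Longrightarrow\quad\varphi'(\rho)\,\big(\|\xi\|+s\big)\ge1.\tag{5}$$

If the $g_j$ are semialgebraic, one can take $\varphi'(t)=Ct^{-\theta}$ with $C>0$ and $\theta\in(0,1)$.

*Proof.* Fix a level $r\in\mathbb R$ and a sign $\pm$. For $t>0$, consider the bundles satisfying

$$f(x)=r\pm t,\qquad e\le ct.\tag{6}$$

They form a compact set that depends definably on $t$. This set is either empty for all small $t$ or nonempty for all small $t$. In the first case no estimate is needed.

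In the second case, use (F1) to select, for each small $t$, a bundle minimizing $\|\xi\|+s$ subject to (6). Denote the minimum by $\mu(t)$, and put

$$h(t)=\|\dot x\|+\sum_i\|\dot\zeta_i\|.$$

Since $\lambda_i\|x-y_i\|\le s$, Proposition 1 gives, for small $t$,

$$1\le\mu(t)h(t)+\sum_i\lambda_i|\dot\varepsilon_i|.\tag{7}$$

The coordinates of $x$ and $\zeta_i$ are bounded, and they are monotone near zero. Hence $h$ is integrable near zero.

We claim that

$$\limsup_{t\downarrow0}\sum_i\lambda_i|\dot\varepsilon_i|\le c.\tag{8}$$

Put $q_i=|\varepsilon_i|$ and $p_i=\lambda_iq_i$. The sign of $\varepsilon_i$ is constant near zero, so $|\dot q_i|=|\dot\varepsilon_i|$ there. By (6) and (F2), $p_i/t$ has a limit $b_i\ge0$, and $\sum_ib_i\le c$. Applying (2) to $p_i/t$ gives $\dot p_i\to b_i$. The bounded functions $q_i$ and $\lambda_i$ also have limits, which leaves three cases.

* If $\lim q_i>0$, then $\lambda_i=O(t)$. By (2), $\lambda_i|\dot q_i|\to0$.
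* If $q_i\to0$ and $\lambda_i\to0$, both functions are nondecreasing near zero. Hence $\lambda_i|\dot q_i|=\dot p_i-\dot\lambda_iq_i\le\dot p_i$.
* If $q_i\to0$ and $\lim\lambda_i>0$, then $q_i$ is nondecreasing near zero and $q_i=O(t)$. By (2), $\dot\lambda_iq_i\to0$, so $\lambda_i|\dot q_i|=\dot p_i+o(1)$.

In each case $\limsup\lambda_i|\dot\varepsilon_i|\le b_i$, which proves (8).

By (7) and (8), $\mu(t)h(t)\ge(1-c)/2$ for small $t$. Near zero, $h$ is continuous, monotone and integrable. Thus $2h/(1-c)$ is bounded there by the derivative of a desingularizing function.

Add the functions obtained for the two signs. This gives $\eta_r\in(0,1)$ and a desingularizing function $\varphi_r$ such that

$$\varphi_r'(t)(\|\xi\|+s)\ge1$$

for every bundle with $0<t=|f(x)-r|<\eta_r$ and $e\le ct$.

Cover the compact set $f(K)$ by finitely many intervals $(r-\eta_r,r+\eta_r)$. Let $V$ be the set of their centres and put $\varphi=\sum_{r\in V}\varphi_r$. Given a bundle with $\rho>0$ and $e\le c\rho$, choose $r\in V$ with $t=|f(x)-r|<\eta_r$. Then $t\ge\rho$, so $e\le ct$ and $\varphi'(\rho)\ge\varphi_r'(t)$. This proves (5).

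In the semialgebraic case, (F2) and integrability give $h(t)=O(t^{-\theta})$ for some $\theta\in(0,1)$. Only finitely many functions $h$ are used, and $\rho<1$. We may therefore take the largest of their exponents. $\square$

For $m=1$ and $s=e=0$, inequality (5) is the nonsmooth KL inequality of [5]. Note also that (5) remains true when $V$ is enlarged, because $\varphi'$ is nonincreasing.

**Remark 1.** Three features of (5) cannot be improved. In the following examples $m=n=1$, the centre is $x=t\downarrow0$, and we may assume $0\in V$. Each proposed improvement would force $\varphi'(t)\ge\mathrm{const}/t$, which is not integrable.

(a) *The value $c=1$ is not allowed.* For $f(y)=|y|$, the pair $(y_1,\zeta_1)=(0,0)$ gives $\xi=0$ and $s=e=\rho=t$.

(b) *The error $e$ cannot be replaced by $|\sum_i\lambda_i\varepsilon_i|$.* For $f(y)=\min\{|y|,1\}$, take the points $0$ and $2$, zero subgradients, and weights $1-t$ and $t$. Then $\xi=0$, $\sum_i\lambda_i\varepsilon_i=0$ and $s\le3t$.

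(c) *The distance $s$ cannot be replaced by $s^p$ with $p>1$.* It suffices to take $p$ rational. Let $f(y)=y$ for $y\ge0$ and $f(y)=|y|-|y|^p$ for $y<0$. For small $r>0$, the tangent at $-r$ has negative slope. It meets the graph at $t=(p-1)r^p/(2-pr^{p-1})$. A combination of the derivatives at $-r$ and $t$ gives $\xi=0$, $e=0$ and $s^p=O(t)$.

We now state one descent condition that covers all the methods considered below.

**Theorem 2.** Let $\{x_k\}\subset K$, $a>0$ and $\kappa\in(0,1)$. Suppose that, whenever $x_{k+1}\ne x_k$, there is $(\xi_k,s_k,e_k)\in A(x_k)$ with $\xi_k\neq0$ and

$$f(x_k)-f(x_{k+1})\ge a\big(\|\xi_k\|+s_k+e_k^\kappa\big)\|x_{k+1}-x_k\|.\tag{9}$$

Then the following statements hold.

(i) The sequence has finite length, and hence converges to a point $x^*$.

(ii) If, along a subsequence, $A(x_k)$ contains triples with $\|\xi\|+s\to0$, then $0\in\sum_j\partial g_j(x^*)$.

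(iii) If the $g_j$ are semialgebraic, then $\|x_k-x^*\|=O\big((f(x_k)-f(x^*))^\nu\big)$ for some $\nu>0$.

*Proof.* The values $f(x_k)$ are nonincreasing and have a finite limit $f^*$. Put $t_k=f(x_k)-f^*$. Apply Theorem 1 with $c=1/2$ and add $f^*$ to $V$. Then $\operatorname{dist}(f(x_k),V)=t_k$ for large $k$. Define

$$\Phi(t)=\varphi(t)+\frac{2t^{1-\kappa}}{1-\kappa}.$$

For large $k$ with $t_k>0$, every triple in $A(x_k)$ satisfies

$$\Phi'(t_k)\big(\|\xi\|+s+e^\kappa\big)\ge1.\tag{10}$$

If $e\le t_k/2$, this follows from (5). Otherwise, $2t_k^{-\kappa}e^\kappa>1$.

If $x_{k+1}\ne x_k$, then $t_k>0$ by (9). For large $k$, concavity together with (9) and (10) gives

$$\Phi(t_k)-\Phi(t_{k+1})\ge\Phi'(t_k)(t_k-t_{k+1})\ge a\|x_{k+1}-x_k\|.$$

Consequently,

$$\sum_{l\ge k}\|x_{l+1}-x_l\|\le\Phi(t_k)/a .$$

This proves (i), and also (iii) with $\nu=1-\max\{\theta,\kappa\}$.

For (ii), take a convergent subsequence of the corresponding bundles. Its limit has centre $x^*$, $\xi=0$ and $s=0$. Thus all its points of positive weight equal $x^*$, and the convexity of each $\partial g_j(x^*)$ completes the proof. $\square$

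## 3 The aggregate subgradient method

Let $f=f_1-f_2$, where $f_1,f_2:\mathbb R^n\to\mathbb R$ are convex. Assume that $\mathcal L(x_0)=\{x:f(x)\le f(x_0)\}$ is bounded. We restate the method of [4] with its final stopping tolerance set to zero.

> **Algorithm 1: Aggregate subgradient method [4].**
>
> **Data:** $x_0\in\mathbb R^n$, $\tau_0,\delta_0>0$, $\sigma_1\in(0,1)$, $\sigma_2\in(0,1]$ and $0<c_2\le c_1<1$. Iteration $k=0,1,\dots$ consists of the following steps.
>
> **Step 1.** (Initialization.) Choose any $d\in S_1$, $u\in\partial f_1(x_k+\tau_kd)$ and $v\in\partial f_2(x_k)$. Put $\bar\xi=u-v$.
>
> **Step 2.** (Reduction.) If $\|\bar\xi\|\le\delta_k$, end the iteration with $x_{k+1}=x_k$, $\tau_{k+1}=\sigma_1\tau_k$ and $\delta_{k+1}=\sigma_2\delta_k$.
>
> **Step 3.** (Null step.) Put $d=-\bar\xi/\|\bar\xi\|$. If $f(x_k+\tau_kd)-f(x_k)>-c_1\tau_k\|\bar\xi\|$, take $u\in\partial f_1(x_k+\tau_kd)$, replace $\bar\xi$ by the shortest vector in the segment $[\bar\xi,u-v]$, and return to Step 2.
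>
> **Step 4.** (Serious step.) Let $\alpha_k\ge\tau_k$ be the largest $\alpha$ with $f(x_k+\alpha d)-f(x_k)\le-c_2\alpha\|\bar\xi\|$. End the iteration with $x_{k+1}=x_k+\alpha_kd$, $\tau_{k+1}=\tau_k$ and $\delta_{k+1}=\delta_k$.

Take $g_1=f_1$ and $g_2=-f_2$. Let $K$ contain all points within distance $\tau_0$ of $\mathcal L(x_0)$. Every vector $\bar\xi$ at iteration $k$ is then the aggregate subgradient of a bundle with centre $x_k$ and $s=\tau_k$.

The proof of [4, Proposition 3] shows that a null step multiplies $\|\bar\xi\|^2$ by at most

$$1-\frac{(1-c_1)^2\|\bar\xi\|^2}{16L^2}.$$

As in [17], it follows that $\|\bar\xi\|^{-2}$ increases by at least $(1-c_1)^2/(16L^2)$. Hence the number of null steps in iteration $k$ is at most

$$1+\frac{16L^2}{(1-c_1)^2\delta_k^2}.\tag{11}$$

A serious step lowers $f$ by at least $c_2\tau_k\delta_k$. Since $f$ is bounded below on $\mathcal L(x_0)$, there are infinitely many reductions.

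**Theorem 3.** Let $f_1$ and $f_2$ be definable, let $\mathcal L(x_0)$ be bounded, and suppose that

$$\sigma_1<\sigma_2<1.\tag{12}$$

Then every sequence generated by Algorithm 1 has finite length and converges to a critical point $x^*$. If $f_1$ and $f_2$ are semialgebraic, then $\|x_k-x^*\|=O(\delta_k^\nu)$ for some $\nu>0$. In that case convergence is R-linear in the number of reductions.

*Proof.* Put $\kappa=\ln\sigma_2/\ln\sigma_1\in(0,1)$. Then $\delta_k=\delta_0(\tau_k/\tau_0)^\kappa$. By (3), every bundle with $s\le\tau_k$ satisfies

$$s+e^\kappa\le\tau_k+(2L\tau_k)^\kappa\le b\,\delta_k,\qquad b=\frac{\tau_0+(2L\tau_0)^\kappa}{\delta_0}.\tag{13}$$

At a serious step $\|\bar\xi\|>\delta_k$, so (9) holds with $a=c_2/(1+b)$. At the reductions, $\|\bar\xi\|+s\le\delta_k+\tau_k\to0$. Theorem 2 now gives finite length and $0\in\partial f_1(x^*)-\partial f_2(x^*)$.

Suppose that the components are semialgebraic, and put $t_k=f(x_k)-f(x^*)$. At every sufficiently late reduction, (5) with $c=1/2$ yields

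$$t_k\le\max\Big\{4L\tau_k,\ \big(C(\delta_k+\tau_k)\big)^{1/\theta}\Big\}=O(\delta_k).$$

The sequence $t_k$ is nonincreasing, and each reduction changes $\delta_k$ by the fixed factor $\sigma_2$. Hence $t_k=O(\delta_k)$ along the whole sequence. Theorem 2(iii) gives the rate. $\square$

Condition (12) is also necessary. This may be unexpected, because a smaller $\sigma_2$ asks for more accuracy at each radius.

**Theorem 4.** Fix any admissible $\tau_0,\delta_0,c_1,c_2,\sigma_1,\sigma_2$ for which (12) fails. Then there are semialgebraic convex functions $f_1,f_2$ on $\mathbb R^2$, with $f_1-f_2$ convex and coercive, and a run of Algorithm 1 that does not converge to a critical point. If $\sigma_2\le\sigma_1$, the directions in Step 1 can be chosen so that $\|x_{k+1}-x_k\|\ge\tau_0$ infinitely often.

*Proof.* If $\sigma_2=1$, take $f_1(x)=\delta_0\|x\|$, $f_2=0$ and $x_0\ne0$. Every iteration is a reduction, so the method stays at the noncritical point $x_0$.

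Now let $\sigma_2\le\sigma_1$. Put

$$\mu=\frac{11\delta_0}{\tau_0},\qquad\Lambda=\frac{2\mu\tau_0}{\sigma_1},\qquad D=\frac{10\tau_0}{\sigma_1}.$$

For $x=(y,z)$, define

$$f(x)=\Lambda|y|+\max\{|z|-2D,0\},\qquad f_2(x)=\frac\mu2\|x\|^2,\qquad f_1=f+f_2.$$

Starting from $x_0=(\tau_0/2,0)$, we maintain

$$0<|y_k|\le\tau_k/2,\qquad|z_k|\le D.\tag{14}$$

Consider one iteration and omit the index $k$. By symmetry, assume $y>0$ and $z\ge0$. Write $\mathbf i=(1,0)$ and $b=\mu\tau$. Since $\delta/\tau\le\delta_0/\tau_0$, we have $11\delta\le b\le\Lambda/2$. For a unit vector $d=(d_y,d_z)$ with $y+\tau d_y\ne0$, the subgradients are unique, and

$$u-v=\Lambda\operatorname{sign}(y+\tau d_y)\,\mathbf i+bd .$$

*Case 1: $y<\sigma_1\tau/2$.* Choose $d=-\mathbf i$ in Step 1, so that $\bar\xi=-(\Lambda+b)\mathbf i$. The next direction is $\mathbf i$, along which $f$ increases. The null step returns $(\Lambda+b)\mathbf i$, and the aggregate becomes zero. A reduction follows, and (14) is preserved.

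*Case 2: $y\ge\sigma_1\tau/2$.* Choose $d=(-3/5,4/5)$ in Step 1. The first aggregate is

$$\xi^0=-\Lambda\mathbf i+b(-3/5,4/5)=-Nd^1,\qquad d^1=(\cos\psi,-\sin\psi),$$

where $\psi\in(0,\pi/2)$, $\Lambda\le N\le2\Lambda$ and $N\sin\psi=4b/5$. The function $f$ increases along $d^1$. The resulting null step returns $\xi^1=\Lambda\mathbf i+bd^1$.

We have $\xi^1-\xi^0=\Lambda\mathbf i+(N+b)d^1$. Since $N+b>\Lambda$, this vector has direction $(\cos\chi,-\sin\chi)$, where

$$\psi/2<\chi<\psi,\qquad p:=\Lambda\sin\chi=(N+b)\sin(\psi-\chi).$$

Because $\langle\xi^0,\xi^1\rangle<0$, the projection of the origin onto the line through $\xi^0$ and $\xi^1$ lies between them. The new aggregate is therefore

$$\bar\xi=g\,(\sin\chi,\cos\chi),\qquad g=N\sin(\psi-\chi)=\frac{p}{1+b/N}.$$

The inequalities $\frac12\Lambda\sin\psi\le p\le N\sin\psi$ give

$$b/5\le p\le b,\qquad p/2\le g<p.\tag{15}$$

In particular, $g\ge b/10>\delta$. The next direction is thus $d=-(\sin\chi,\cos\chi)$.

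For $\alpha\ge0$,

$$f(x+\alpha d)-f(x)\ge|\Lambda y-\alpha p|-\Lambda y,\tag{16}$$

with equality for $\alpha\le D$. By (15) and the bounds on $y$,

$$\frac{\Lambda y}{p}\ge\frac{\Lambda\sigma_1}{2\mu}=\tau_0,\qquad\frac{2\Lambda y}{p}\le\frac{5\Lambda}{\mu}=D.$$

Hence the decrease at $\alpha=\tau$ equals $\tau p\ge c_1\tau g$, and the step is serious. From (16), the line search returns

$$\alpha_k=\frac{2\Lambda y}{p+c_2g}\in[\tau_0,D].$$

The new point has coordinates

$$y_{k+1}=-y\,\frac{p-c_2g}{p+c_2g},\qquad z_{k+1}=z-\alpha_k\cos\chi\in[-D,D].$$

Since $0<|y_{k+1}|<y$, condition (14) is again preserved.

Case 1 leaves $y\neq0$ unchanged and reduces $\tau$ geometrically, so it cannot repeat forever. Thus Case 2 occurs infinitely often. $\square$

**Remark 2.** The first example shows that the criticality result [4, Theorem 2] must be read with $\sigma_2<1$; its proof uses $\delta_k\to0$. In the second example, both components are differentiable at every point where a subgradient is requested. Only the freedom in choosing the direction in Step 1 is used.

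## 4 Gradient sampling and bundle methods

In this section $m=1$, and $f$ is any locally Lipschitz definable function. Its Goldstein subdifferential is

$$\partial^G_\tau f(x)=\operatorname{conv}\bigcup_{y\in\bar B(x;\tau)}\partial f(y).$$

**Corollary 1.** Let $\{x_k\}$ be bounded, let $a,\tau_0,\delta_0>0$, and let $0<\sigma_1<\sigma_2<1$. Suppose that iteration $k$ produces $\xi_k\in\partial^G_{\tau_k}f(x_k)$ and proceeds as follows.

* If $\|\xi_k\|\le\delta_k$, it makes the reduction in Step 2 of Algorithm 1.
* Otherwise it keeps the radius and tolerance, and
$$f(x_{k+1})\le f(x_k)-a\|\xi_k\|\,\|x_{k+1}-x_k\|.$$

Then $\{x_k\}$ has finite length. If there are infinitely many reductions, its limit is stationary.

*Proof.* Let $K$ contain all balls $\bar B(x_k;\tau_0)$. Each $\xi_k$ comes from a bundle with $s\le\tau_k$. Therefore (13) holds, and Theorem 2 applies as in the proof of Theorem 3. $\square$

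This covers the methods of [12, 17, 30] when they are restarted with such radii and tolerances.

It also covers the normalized gradient sampling algorithm in Kiwiel's form [16]. There a step size $\alpha$ lowers $f$ by at least a fixed multiple of $\alpha\|\xi_k\|$. After the perturbation to a point of differentiability, the displacement is at most $2\alpha$. With zero final tolerances, it is proved in [16] that almost surely either $f(x_k)\to-\infty$ or the radius and tolerance tend to zero. The required smoothness of $f$ on an open set of full measure follows from definability. Under (12), therefore, almost every bounded run converges to a single stationary point.

Nonconvex bundle methods replace the radius by a *locality measure* $\beta_k$. With $(\xi_k,s_k,e_k)\in A(x_k)$, their iterations have the form

$$\begin{gathered}x_{k+1}=x_k-\alpha_kH_k\xi_k,\qquad w_k=\langle\xi_k,H_k\xi_k\rangle+\beta_k,\\ f(x_{k+1})\le f(x_k)-a\,\alpha_kw_k,\end{gathered}\tag{17}$$

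where $a>0$ and $\alpha_k\ge0$. Null steps and short serious steps are included.

**Corollary 2.** Let (17) hold, with all iterates and bundle points in $K$. Suppose that the $H_k$ are symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. Let $\gamma>0$, and assume one of the following:

(a) $\beta_k\ge\max\{e_k,\gamma s_k^2\}$ for all $k$;

(b) $\beta_k\ge\gamma s_k^\omega$ for all $k$, with a fixed $\omega\in[1,2)$.

Then $\{x_k\}$ has finite length and $\sum_k\alpha_k\sqrt{w_k}<\infty$. If $\liminf w_k=0$, the limit is stationary.

*Proof.* The eigenvalue bounds give $\|\xi_k\|+\|H_k\xi_k\|=O(\sqrt{w_k})$. In case (a), take $\kappa=1/2$. In case (b), take $\kappa=\omega/2$ and use (3) and the boundedness of $s_k$. In both cases there is a constant $C$ with

$$\|\xi_k\|+s_k+e_k^\kappa\le C\sqrt{w_k},\qquad\|x_{k+1}-x_k\|\le C\alpha_k\sqrt{w_k}.$$

Thus (9) holds with constant $a/C^2$. Theorem 2 gives finite length and the statement on stationarity. For large $k$ with $\alpha_kw_k>0$, inequalities (10) and (17) also give

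$$\Phi(t_k)-\Phi(t_{k+1})\ge\frac aC\,\alpha_k\sqrt{w_k}.$$

Summation completes the proof. $\square$

The averaged locality measure

$$\beta_k=\sum_i\lambda_i\max\{|\varepsilon_i|,\gamma r_i^\omega\},\qquad r_i\ge\|y_i-x_k\|,$$

satisfies (a) or (b) for every $\omega\in[1,2]$, by Jensen's inequality. This includes the customary value $\omega=2$. Such measures occur in proximal bundle subproblems built from individual cuts [15, 24]. They also occur in the variable metric methods [13, 29], to which the corollary applies when their matrices satisfy its bounds.

Kiwiel's aggregation rule [15] averages the signed errors before taking the absolute value. For that rule the corollary covers only $\omega<2$; compare Remark 1(b).

## 5 The number of serious steps

The usual count divides the available decrease of $f$ by the decrease per step. It gives $O(1/(\tau\delta))$ serious steps and, up to logarithms, $O(\tau^{-1}\delta^{-3})$ subgradient evaluations [30]. Kornowski [19] proved a dimension-free lower bound of the latter order for Lipschitz functions.

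For smooth definable functions, Josz [14] used bounded trajectory length to improve the usual rate of the gradient method. Proposition 1 allows a similar improvement here. We obtain it uniformly in parameters by bounding the variation of a curve, as in [8].

By a *definable family* we mean functions $g_j(x,\pi)$ that are jointly definable on $\mathbb R^n\times P$ and locally Lipschitz in $x$. Locally Lipschitz semialgebraic functions described by a bounded number of polynomials of bounded degree form such a family.

**Theorem 5.** For every definable family there is a constant $C$ with the following property. Fix a member $f=\sum_jg_j$, a closed ball $K$ of radius $R$, a subgradient bound $L$ on $K$, and numbers $a,\tau,\delta>0$.

Let $x_1,\dots,x_{N+1}$ be given. For each $k\le N$, suppose that $\bar B(x_k;\tau)\subset K$. Suppose also that there are $d_k\in S_1$ and an aggregate subgradient $\xi_k$, built from points of $\bar B(x_k;\tau)$, such that

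$$\|\xi_k\|\ge\delta,\qquad\max\{f(x_k+\tau d_k),f(x_{k+1})\}\le f(x_k)-a\tau\|\xi_k\|.$$

Then

$$N\le\frac Ca\Big(\frac R\tau+\frac L\delta\Big).$$

*Proof.* For each $t$ in the interval $f(K)$, consider the bundles with $f(x)=t$ and $\|y_i-x\|\le2\tau$ for all $i$. They form a nonempty compact set. By (F1), select one minimizing $\|\xi\|$, definably in $t$, $\pi$, $\tau$ and the centre and radius of $K$.

Put $M(t)=\max\{\delta,\|\xi(t)\|\}$. Proposition 1 gives, outside a finite set,

$$\frac1{M(t)}\le\|\dot x\|+\frac1\delta\sum_i\big(|\dot\varepsilon_i|+2\tau\|\dot\zeta_i\|\big).$$

Each coordinate of $x$, $\zeta_i$ and $\varepsilon_i$ ranges over an interval of length at most $2R$, $2L$ and $8L\tau$, respectively. By (F2), each has at most $N_0$ intervals of monotonicity, where $N_0$ depends only on the family. Integration gives

$$\int_{f(K)}\frac{dt}{M(t)}\le N_0\Big(2nR+m(n+3)(8+4n)\frac{L\tau}{\delta}\Big)\le C\Big(R+\frac{L\tau}\delta\Big).\tag{18}$$

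The open intervals

$$J_k=\big(f(x_k)-a\tau\|\xi_k\|,\ f(x_k)\big),\qquad k=1,\dots,N,$$

are disjoint. Every $t\in J_k$ is the value of $f$ at some point of the segment $[x_k,x_k+\tau d_k]$. That point lies within $2\tau$ of all points used to build $\xi_k$. The minimality of $\|\xi(t)\|$ therefore gives $M(t)\le\|\xi_k\|$ on $J_k$. Hence each $J_k$ contributes at least $a\tau$ to the integral in (18), and the result follows. $\square$

**Corollary 3.** Let the convex components $f_1,f_2$ belong to a definable family, let $\mathcal L(x_0)$ be bounded, and let $\sigma_2<1$. Let $R$ be the radius of the ball $K$ from Section 3. Run Algorithm 1 up to a reduction made with parameters $(\tau,\delta)$, where $\delta\le L$. Then the numbers of serious steps and subgradient evaluations are at most

$$C'\Big(\frac R\tau+\frac L\delta\Big)\qquad\text{and}\qquad C'\,\frac{L^2}{\delta^2}\Big(\frac R\tau+\frac L\delta\Big),$$

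respectively. The constant $C'$ depends only on the family and on $\sigma_1,\sigma_2,c_1,c_2$.

*Proof.* Apply Theorem 5 with $a=c_2$ to the serious steps made at each radius. The single reduction at that radius is absorbed into the bound, because $R/\tau_k\ge1$. Summing the two geometric series bounds the total number of iterations. By (11), each iteration uses $O(L^2/\delta^2)$ subgradients. $\square$

When $\tau$ and $\delta$ are both of order $\epsilon$, this gives $O(\epsilon^{-3})$ evaluations in place of $O(\epsilon^{-4})$. No Łojasiewicz exponent or condition number enters the bound. The constant depends on the family, and in particular on the dimension, so the result is consistent with [19].

## 6 Concluding remarks

Aggregate subgradients of locally Lipschitz definable functions satisfy a KL inequality once their distance and linearization error are taken into account. The inequality determines exactly which reduction factors guarantee that the aggregate subgradient method converges to a critical point on definable DC problems with bounded level sets. Under the conditions of Section 4, it also gives convergence of the iterates of gradient sampling and nonconvex bundle methods, without weak convexity or a growth condition.

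Several questions remain open. We do not know whether Kiwiel's signed aggregation with $\omega=2$ always gives convergent iterates. Theorem 4 uses specially chosen initial directions, so it does not decide what happens for random directions, or for gradient sampling, when $\sigma_2\le\sigma_1$. Finally, we have not estimated the exponent $\theta$ or the constant in Theorem 5.
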